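# Perfect Functional Representations of Channels with Densities: A Local-to-Global Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional representation of $(X,Y)$ writes $Y=g(X,Z)$ with $Z$ independent of $X$. It is perfect if $X-Y-Z$ is a Markov chain. For finite alphabets, Coban, Shkel and Telatar proved that one exists exactly when the channel matrix is singular and reduces to the all-ones column under three operations. We extend this theorem to arbitrary standard Borel alphabets, assuming only that the channel has a density, as it does whenever $I(X;Y)<\infty$. A perfect representation exists if and only if the channel is singular and the matrix attached to almost every finite sample of inputs is reducible. For $I(X;Y)<\infty$, the same matrix condition without singularity decides whether the least value of $H(Y|Z)$ equals the functional information. For every pair, this least value is attained and is the limit of coupling problems on finite samples. The density assumption cannot be dropped from the criterion: for one fixed channel, the input laws that admit a perfect representation do not form a Borel set.

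## I. Introduction

By the functional representation lemma [2], any pair $(X,Y)$ can be realized as $Y=g(X,Z)$ with $Z$ independent of $X$. Every such $Z$ satisfies
$$H(Y|Z)=I(X;Y)+I(X;Z|Y).\tag{1}$$
Up to one bit, the left side is the cost of simulating the channel with common randomness $Z$ [3]. The last term is the redundancy, and $Z$ is called perfect when it vanishes.

Coban, Shkel and Telatar [1] determined when a perfect representation exists on finite alphabets. The channel must be singular, a property that also governs the asymptotic redundancy [4], and its matrix must reduce to the all-ones column under three operations. They also gave a linear program and proved that the decision problem is NP-complete.

For general channels with $I(X;Y)<\infty$, the least value $H^*$ of (1) lies within one nat above the functional information $I_F$ [5], [6]. Moreover, $I_F=I(X;Y)$ exactly for singular channels. Flamich, Hill, Alajaji and Linder [6, Prop. 6] generalized the result of [1] to a convex-hull criterion for $H(Y|Z)=I_F$. Their criterion is again for finite alphabets. On continuous alphabets there are efficient constructions for particular channels, notably dithered lattice quantization [8] and layered quantization for unimodal noise [9], [10].

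This paper removes the finiteness assumption from these criteria. Our main result, Theorem 1, applies to every channel with a density. It says that perfect representability is a local property: the reductions of [1] need only succeed on almost every finite sample of inputs, with no compatibility required between samples. The theorem also shows that arbitrarily small redundancy, even over long blocks, forces an exactly perfect representation of a single letter.

Theorem 2 gives the corresponding criterion for $H^*=I_F$ when $I(X;Y)<\infty$. Theorem 3 expresses $H^*$ itself through finite samples, for every pair. Theorem 4 shows that without a density no Borel criterion for perfect representability exists.

The finite theorem of [1] is an ingredient of our proofs. The passage from samples to a representation uses limits of empirical measures, as in de Finetti's theorem and Kingman's theory of random partitions [11]. The main point is to show that the limiting encoder is deterministic and that its cells are whole patterns of the channel.

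Section II gives definitions, and Section III states the two criteria. Section IV treats the value of $H^*$, and Section V treats channels without a density. Section VI applies the results to additive noise and exponential families. Section VII concludes. Proofs are in the appendices.

## II. Preliminaries

The alphabets $\mathcal X,\mathcal Y$ and all auxiliary alphabets are standard Borel. We write $\mu=P_X$, $\nu=P_Y$ and $P_x=P_{Y|X=x}$. Information is in nats, and a law that is not discrete has infinite entropy. For limit arguments we give $\mathcal X$ and $\mathcal Y$ compact metrics of diameter at most one that generate their Borel sets. This is possible by the Borel isomorphism theorem [17].

### A. Basic Definitions

**Definition 1.** A *functional representation* of $(X,Y)$ is a variable $Z$ independent of $X$, with a Borel map $g$ such that $Y=g(X,Z)$ almost surely. It is *perfect* if $X-Y-Z$. Taking infima over functional representations, put
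$$\Psi(X\to Y)=\inf I(X;Z|Y),\qquad H^*=\inf H(Y|Z).$$

Suppose that $Z_0$ is merely independent of $X$. By [16, Lemma 3.22], $Y$ can be realized as a function of $(X,Z_0,U)$ with an independent uniform $U$. Thus $(Z_0,U)$ is a functional representation, and
$$H^*\le H(Y|Z_0,U)\le H(Y|Z_0).\tag{2}$$

A *coupled sample* of size $k$ is a family $(X_i,W_i)_{i\le k}$ in which $X_1,\dots,X_k$ are i.i.d. with law $\mu$ and each $W_i$ has conditional law $P_{X_i}$ given $X^k$. For example, a functional representation gives the coupled sample $W_i=g(X_i,Z)$, with $X^k$ independent of $Z$.

**Lemma 1.** Take a coupled sample of each size $k$, and let $\pi_k=\frac1k\sum_i\delta_{(X_i,W_i)}$. Along a subsequence, $\pi_k$ converges in distribution to a random probability measure $\pi$ on $\mathcal X\times\mathcal Y$. If $(X,Y)$ is drawn from $\pi$, then it has law $P_{XY}$, and $X$ is independent of $\pi$.

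See Appendix A for the proof. We write $\pi^Y$ for the $\mathcal Y$-marginal of $\pi$.

### B. Singular Channels

**Definition 2.** The pair is *dominated*, or the channel *has a density*, if $P_x=p(\cdot|x)\lambda$ for a $\sigma$-finite measure $\lambda$ and a Borel function $p$, after changing $P_x$ on a $\mu$-null set of inputs.

This is equivalent to $P_{XY}\ll\mu\otimes\nu$, so one may always take $\lambda=\nu$. It holds if $I(X;Y)<\infty$ or if either alphabet is countable. Apart from null sets, the conditions below do not depend on the choice of $\lambda$ and $p$.

**Definition 3.** A dominated pair is *singular* if $p(y|x)\in\{0,\beta(y)\}$ for $\mu\otimes\lambda$-almost all $(x,y)$, for some positive Borel function $\beta$. The *pattern* of $y$ is $A_y=\{x:p(y|x)>0\}$.

A *tiling representation* of a singular pair is a functional representation with the following property for almost every $z$. The law $P_{Y|Z=z}$ is discrete, and for each of its atoms $y$ the cell $\{x:g(x,z)=y\}$ equals $A_y$ up to a $\mu$-null set. In particular, the patterns of these atoms partition $\mathcal X$ up to null sets.

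### C. Finite Alphabets

A column of a singular stochastic matrix has a support, its pattern, and a single nonzero entry, its value. Three operations of [1] act on such matrices:

- split a column into two proportional parts (PPS);
- add two columns with the same pattern (PPM);
- add two columns with the same value and disjoint patterns (VPM).

Call a matrix with $k$ rows *reducible* if these operations can turn it into $\mathbf 1_k$. Let $v_S$ be the total value of its columns with pattern $S\subseteq[k]$.

By [1, Theorem 1], a singular matrix is perfectly representable exactly when it is reducible. By [1, Theorem 2], this happens exactly when some random partition $\Pi$ of $[k]$ satisfies
$$\Pr[S\in\Pi]=v_S\qquad\text{for all nonempty }S\subseteq[k].\tag{3}$$
The vectors $v$ that satisfy (3) form a closed polytope.

## III. Main Results

### A. Sampled Matrices

Fix $\mathbf x=(x_1,\dots,x_k)$, and let $p_i$ be the density of $P_{x_i}$ with respect to a common measure $\lambda$. For nonempty $S\subseteq[k]$, put
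$$b_S(y)=\Big(\min_{i\in S}p_i(y)-\max_{j\notin S}p_j(y)\Big)_+,\qquad v_S=\int b_S\,d\lambda,$$
where an empty maximum is zero. Thus $b_S(y)$ is the length of the set of $t>0$ with $\{i:p_i(y)>t\}=S$. It follows that
$$\sum_{S\supseteq R}b_S=\min_{i\in R}p_i\qquad\text{for all nonempty }R\subseteq[k].\tag{4}$$

**Definition 4.** The *sampled matrix* $M(\mathbf x)$ has one column of pattern $S$ and value $v_S$ for each $S$ with $v_S>0$. A channel is *locally reducible* if, for every $k$, the matrix $M(\mathbf x)$ is reducible for $\mu^k$-almost every $\mathbf x$.

By (4), $M(\mathbf x)$ is a singular stochastic matrix, whether or not the channel is singular. For a finite singular channel, it consists of the selected rows, with columns of equal pattern merged.

A coupling $(W_1,\dots,W_k)$ of $P_{x_1},\dots,P_{x_k}$ is *pairwise maximal* if
$$\Pr[W_i=W_j]=\int\min\{p_i,p_j\}\,d\lambda\qquad\text{for all }i,j.$$
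Such couplings need not exist when $k\ge3$; see [12].

**Lemma 2.** The matrix $M(\mathbf x)$ is reducible if and only if $P_{x_1},\dots,P_{x_k}$ have a pairwise maximal coupling.

### B. Perfect Representability

**Theorem 1.** For a dominated pair $(X,Y)$, the following are equivalent.

- (a) A perfect functional representation exists.
- (b) $\inf_{n\ge1}\Psi(X^n\to Y^n)=0$, where $(X^n,Y^n)$ consists of i.i.d. copies of $(X,Y)$.
- (c) The pair is singular, and for every $k$ and $\mu^k$-almost every $\mathbf x$, the laws $P_{x_1},\dots,P_{x_k}$ have a pairwise maximal coupling.
- (d) The pair is singular and locally reducible.
- (e) The pair is singular and has a tiling representation.

See Appendix B for the proofs of Lemma 2 and Theorem 1.

On finite alphabets, with an input of full support, Lemma 2 shows that local reducibility is reducibility of the whole matrix. So (a)$\Leftrightarrow$(d) contains the main theorem of [1]. The theorem allows $I(X;Y)$, $H(Y)$ and $H(Y|X)$ to be infinite.

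**Example 1.** No fixed sample size suffices in (d). Let $X$ be uniform on $\mathbb Z_{2k+1}$, and let $Y$ be uniform on $\{X,X+1\}$. Any $k$ inputs omit a row. The outputs can then be two-colored so that each selected row contains both colors, and the two color classes give (3). The whole matrix is not reducible, since its patterns are pairs and its number of rows is odd.

### C. Nonsingular Channels

Given $(X,Y)$, draw $T$ uniformly from $(0,p(Y|X))$, and put $\tilde Y=(Y,T)$. The *layered pair* $(X,\tilde Y)$ has density $\mathbb 1\{t<p(y|x)\}$ with respect to $\lambda\otimes\mathrm{Leb}$ on $\mathcal Y\times(0,\infty)$. It is singular with $\beta=1$, and its patterns are the level sets $A_{y,t}=\{x:p(y|x)>t\}$. As noted in [7], the functional information can be written as
$$I_F=I(X;\tilde Y)=\mathbb E[-\ln\mu(A_{Y,T})].\tag{5}$$
If $I(X;Y)<\infty$, then $I_F<\infty$ and $I_F\le H^*$ [6, Prop. 3 and Theorem 4].

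**Theorem 2.** If $I(X;Y)<\infty$, the following are equivalent.

- (a) $H^*=I_F$.
- (b) The channel is locally reducible.
- (c) The layered pair is perfectly representable.

The proof is in Appendix B. For a rational $k\times m$ channel with an input of full support, $M(1,\dots,k)$ has at most $km$ columns and is found by sorting. Hence the algorithm of [1, Theorem 3] decides whether $H^*=I_F$ in time $2^k\operatorname{poly}(m,L)$, where $L$ is the encoding length.

**Example 2.** Let $X$ be uniform on $\mathbb Z_3$. Let $Y=X+1$ with probability $\epsilon\le1/2$, and $Y=X$ otherwise. In the matrix of all three inputs, each pair has value $\epsilon$ and each singleton has value $1-2\epsilon$. A partition containing a pair also contains the opposite singleton. So (3) is solvable exactly when $\epsilon\le1/3$. This includes the negative examples [1, Example 1] and [6, Prop. 8].

## IV. Algorithmic Results

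Finite samples also determine $H^*$ when the criteria above fail. For $w\in\mathcal Y^k$, let $\hat H(w)$ be the entropy of $\frac1k\sum_i\delta_{w_i}$. Define
$$h(\mathbf x)=\min_W\mathbb E\,\hat H(W),\qquad h_k=\mathbb E\,h(X_1,\dots,X_k),$$
where the minimum is over couplings of $P_{x_1},\dots,P_{x_k}$ and the $X_i$ are i.i.d. with law $\mu$. For finite $\mathcal Y$, computing $h(\mathbf x)$ is a linear program. Transport problems with infinitely many marginals are studied in a different setting in [13].

**Theorem 3.** For every pair $(X,Y)$, the infimum defining $H^*$ is attained, and $h_k$ is nondecreasing with limit $H^*$.

If $|\mathcal Y|=m<\infty$ and $\delta=\sqrt{m\ln(k+1)/(2k)}\le1/2$, then, whatever the input alphabet,
$$0\le H^*-h_k\le H_{\mathrm b}(\delta)+\delta\ln m,$$
where $H_{\mathrm b}$ is the binary entropy function.

See Appendix C for the proof. When $I(X;Y)<\infty$, identity (1) gives $\Psi(X\to Y)=\lim_k h_k-I(X;Y)$.

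## V. Descriptive Complexity

For a fixed channel with a density, Theorem 1(d) is a Borel condition on $\mu$. We now show that without a density neither this condition nor any other Borel condition works. This remains true when $H(Y|X)$ is finite.

A *tree* is a set of finite sequences of natural numbers that is closed under taking prefixes. The trees with an infinite branch form a complete analytic subset of the space of trees, and this subset is not Borel [17, Sec. 27.A].

**Theorem 4.** There is a Borel channel in which every $P_x$ is uniform on three points and every sampled matrix is reducible, with the following property. There are input laws $\mu_\tau$, indexed by trees $\tau$ and continuous in total variation as a function of $\tau$, such that:

1. $\Psi(X\to Y)=0$ under every $\mu_\tau$;
2. a perfect representation exists under $\mu_\tau$ if and only if $\tau$ has an infinite branch.

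Consequently, the set of input laws under which this channel is perfectly representable is analytic-hard and not Borel.

The proof, in Appendix D, applies the 3-coloring reduction of [1] to an uncountable graph. It uses the classical fact that the graph of an irrational rotation has no measurable 2-coloring. Hardness results in the same spirit are known for Borel colorings and constraint problems [14], [15].

## VI. Discussion on Some Channel Families

The following corollaries are proved in Appendix E.

### A. Additive Noise

A Borel set $K\subset\mathbb R^d$ of finite positive volume is a *translational tile* if countably many translates of $K$ partition $\mathbb R^d$ up to null sets. Dithered quantization [8] simulates noise that is uniform on a lattice cell. The next result identifies every noise density that can be simulated perfectly.

**Corollary 1.** Let $Y=X+N$ in $\mathbb R^d$. Suppose that $X$ has an everywhere positive density and that $N$ is independent of $X$ and has a density. A perfect representation exists if and only if $N$ is uniform on a translational tile.

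The tile need not be bounded, and its tiling need not be periodic.

### B. Exponential Families

The layered constructions of [9], [10] use translation invariance. Theorem 2 shows that in one dimension it is enough for the level sets to be intervals.

**Corollary 2.** Suppose that $\mathcal X\subseteq\mathbb R$ is an interval, that $x\mapsto p(y|x)$ is quasi-concave for every $y$, and that $I(X;Y)<\infty$. Then $H^*=I_F$.

Now let $\mathcal X\subseteq\mathbb R^d$ be open and convex, and let
$$p(y|x)=\exp\big(\langle x,s(y)\rangle-\kappa(x)\big)$$
be a minimal exponential family. Minimality implies that $\kappa$ is strictly convex and that $x\mapsto P_x$ is injective.

**Corollary 3.** Assume $I(X;Y)<\infty$. If $d=1$, then $H^*=I_F$. If $d\ge2$ and $X$ has a density that is positive on some open ball, then $H^*>I_F$.

Thus the scalar Gaussian and Poisson channels meet the functional information bound exactly, for every input with finite mutual information. A Gaussian channel with nondegenerate Gaussian input and noise in dimension at least two does not.

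## VII. Concluding Remarks

For channels with a density, singularity and the finite reductions of [1] decide perfect representability on any standard Borel alphabets. Under finite mutual information, the reductions alone decide whether the functional information bound is attained. Without a density, perfect representability has no Borel characterization.

Two questions remain. Our rate of convergence for $h_k$ requires a finite output alphabet. We also give no criterion for the weaker property $\Psi(X\to Y)=0$ when there is no density.

## Appendix A: Proofs for Section II

*Proof of Lemma 1.* The probability measures on $\mathcal X\times\mathcal Y$ form a compact metrizable space under weak convergence. Hence the laws of the $\pi_k$ have a convergent subsequence.

For continuous $f$, we have $\mathbb E\int f\,d\pi_k=\int f\,dP_{XY}$. This identity passes to the limit, so $\mathbb E\pi=P_{XY}$. By the law of large numbers, the $\mathcal X$-marginal of $\pi_k$ tends to $\mu$ in probability. The $\mathcal X$-marginal of $\pi$ therefore equals $\mu$ almost surely, which is the asserted independence. ∎

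## Appendix B: Proofs for Section III

*Proof of Lemma 2.* Suppose that $\Pi$ satisfies (3). For each block $S$ of $\Pi$, independently draw a point with density $b_S/v_S$, and let $W_i$ be this point for all $i\in S$. By (4), $W_i$ has density $p_i$, and
$$\Pr[W_i=W_j]\ge\sum_{S\ni i,j}v_S=\int\min\{p_i,p_j\}\,d\lambda.$$
No coupling exceeds the right side, so this one is pairwise maximal.

Conversely, let $W$ be pairwise maximal, and let $\Pi$ partition $[k]$ by equality of the $W_i$. Let $c_S$ be the density of the measure $B\mapsto\Pr[S\in\Pi,\ W_{\min S}\in B]$. Almost everywhere,
$$\sum_{S\ni i}c_S=p_i,\qquad \sum_{S\ni i,j}c_S=\min\{p_i,p_j\}.$$
The second identity holds because the left side is at most the right side and their integrals agree.

Fix a point $y$ where these identities hold. If $p_i(y)\le p_j(y)$, then $c_S(y)=0$ for every $S$ that contains $i$ but not $j$. Given a nonempty $R$, choose $i\in R$ minimizing $p_i(y)$. Then
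$$\sum_{S\supseteq R}c_S(y)=\sum_{S\ni i}c_S(y)=\min_{j\in R}p_j(y).$$
Comparison with (4) and downward induction on $R$ give $c_S=b_S$ almost everywhere. Integrating gives (3). ∎

*Proof of Theorem 1.* The implication (a)$\Rightarrow$(b) is immediate, and (c)$\Leftrightarrow$(d) is Lemma 2. In a tiling representation, the conditional law of $X$ given $(Y,Z)$ is $\mu(\cdot|A_Y)$, so (e)$\Rightarrow$(a). Two implications remain.

**1) (b) implies (c).** If $Z$ represents $(X^n,Y^n)$, then $(Z,X_2^n)$ represents $(X_1,Y_1)$. The chain rule and the independence of the letters give
$$I(X_1;Z,X_2^n|Y_1)\le I(X_1;Z,X_2^n,Y_2^n|Y_1)=I(X_1;Z|Y^n,X_2^n)\le I(X^n;Z|Y^n).$$
So (b) implies $\Psi(X\to Y)=0$.

Take $\lambda=\nu$, so that $P_{X|Y=y}=p(y|\cdot)\mu$. Fix $\epsilon>0$ and a representation with $I(X;Z|Y)\le\epsilon$. Draw $X'$ from $P_{X|Y}$, conditionally independently of $(X,Z)$ given $Y$. Then $I(X;Z|Y)=D(P_{XYZ}\|P_{X'YZ})$. The event $\{g(x,z)=y\}$ has probability one under the first law. Data processing therefore gives
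$$\Pr[g(X',Z)=Y]\ge e^{-\epsilon}\ge1-\epsilon.$$

Form the coupled sample $W_i=g(X_i,Z)$, and write $p_i=p(\cdot|X_i)$. Let $c$ be the density of $B\mapsto\Pr[W_1=W_2\in B\mid X_1,X_2]$, and put $\Delta=\min\{p_1,p_2\}-c$. Then $0\le\Delta\le p_2$, and
$$\epsilon\ge\Pr[g(X',Z)\ne Y]=\mathbb E\big[p(W_1|X_2)\mathbb 1\{W_1\ne W_2\}\big]=\mathbb E\int p_2(p_1-c)\,d\nu.$$
Since $p_1-c=(p_1-p_2)_++\Delta$, we obtain
$$\mathbb E\int p_2(p_1-p_2)_+\,d\nu\le\epsilon,\qquad \Big(\mathbb E\int\Delta\,d\nu\Big)^2\le\mathbb E\int\Delta^2\,d\nu\le\epsilon.\tag{6}$$

The first expectation does not depend on $Z$, so it is zero. By symmetry, $p(y|x_1)=p(y|x_2)$ for almost all $(x_1,x_2,y)$ at which both are positive. By Fubini's theorem, $p(y|\cdot)$ is almost everywhere constant on $A_y$ for almost every $y$. Hence the pair is singular.

Now fix $k$. The second bound in (6) gives
$$\mathbb E\sum_{i<j\le k}\Big(\int\min\{p_i,p_j\}\,d\nu-\Pr[W_i=W_j|X^k]\Big)\le k^2\sqrt\epsilon,$$
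and every summand is nonnegative. Along a suitable sequence $\epsilon\to0$, the sum tends to zero for almost every $\mathbf x$. For such $\mathbf x$, the couplings of $P_{x_1},\dots,P_{x_k}$ form a weakly compact set. The map sending a coupling to $\Pr[W_i=W_j]$ is upper semicontinuous, because $\{w_i=w_j\}$ is closed. A subsequential limit of our couplings is therefore pairwise maximal.

**2) (d) implies (e).** For almost every $\mathbf x$, choose the law of $\Pi$ in (3) with least Euclidean norm. This choice is Borel in $\mathbf x$. The first construction in the proof of Lemma 2 then gives a coupled sample of each size $k$.

By singularity, $b_S$ is concentrated on the outputs $y$ with $\{j:x_j\in A_y\}=S$. Hence these samples satisfy, almost surely,
$$X_j\in A_{W_i}\ \Longrightarrow\ W_j=W_i.\tag{7}$$
Let $\pi$ be a limit given by Lemma 1.

We first transfer (7) to $\pi$. Some care is needed because the patterns are only Borel. Let $\mathsf d$ be the metric on $\mathcal Y$, and put $a(x,y)=\mathbb 1\{x\in A_y\}$. For Borel $f:\mathcal X\times\mathcal Y\to[0,1]$ and a probability measure $\rho$, define
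$$F_f(\rho)=\iint f(x',y)\,\mathsf d(y,y')\,\rho(dx,dy)\,\rho(dx',dy').$$
By (7), $F_a(\pi_k)=0$ almost surely.

In $F_f(\pi_k)$, the terms with $i=j$ vanish. For $i\ne j$, the pair $(X_j,W_i)$ has law $\mu\otimes\nu$. Thus
$$\mathbb E|F_f(\pi_k)-F_a(\pi_k)|\le\|f-a\|_{L^1(\mu\otimes\nu)}.$$
The same bound holds for $\pi$, since its $\mathcal X$-marginal is $\mu$ and $\mathbb E\pi^Y=\nu$.

If $f$ is continuous, then $F_f$ is bounded and weakly continuous. Passing to the limit gives $\mathbb EF_a(\pi)\le2\|f-a\|_{L^1(\mu\otimes\nu)}$. Continuous $[0,1]$-valued functions approximate $a$ in this norm, so $F_a(\pi)=0$ almost surely.

Consequently, almost surely, for $\pi^Y$-almost every $y$,
$$\pi\big(A_y\times(\mathcal Y\setminus\{y\})\big)=0.$$
For such $y$, we have $\pi(B\times\{y\})=\mu(B)$ for every Borel $B\subseteq A_y$.

Since $\mathbb E\pi=P_{XY}$, the measure $\pi$ is also almost surely concentrated on
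$$\{(x,y):x\in A_y,\ \mu(A_y)>0\}.$$
It follows that $\pi^Y$-almost every $y$ is an atom, and that each atom satisfies
$$\pi(\cdot\times\{y\})=\mu(\cdot\cap A_y).$$
Summing over the atoms gives $\sum_y\mathbb 1_{A_y}=1$, $\mu$-almost everywhere.

Set $Z=\pi$, and draw $(X,Y)$ from $\pi$. By Lemma 1, the pair has the correct law and $Z$ is independent of $X$. Given $(X,Z)$, the output is almost surely the unique atom whose pattern contains $X$. Its conditional law is a point mass, so $Y=g(X,Z)$ for a Borel map $g$. This is a tiling representation. ∎

*Proof of Theorem 2.* The layered pair is singular and has the same sampled matrices as $(X,Y)$. Theorem 1 therefore gives (b)$\Leftrightarrow$(c).

If $Z$ is perfect for the layered pair, it also represents $(X,Y)$. By (1) and (5), $H(Y|Z)\le H(\tilde Y|Z)=I_F$. Thus (c)$\Rightarrow$(a).

Assume (a). By Theorem 3, whose proof does not use the present theorem, some representation has $H(Y|Z)=I_F<\infty$. We examine the equality case of a rearrangement bound, in the spirit of [6, Theorem 4]. For $u\in(0,1)$, define the randomized rank
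$$R_y(x,u)=\mu\{x':p(y|x')>p(y|x)\}+u\,\mu\{x':p(y|x')=p(y|x)\}.$$
Under $\mu\otimes\mathrm{Leb}$, it is uniform on $(0,1)$.

Let $C$ be a Borel set with $\mu(C)=q>0$. Since $-\ln$ is strictly decreasing,
$$\frac1q\int_C\int_0^1\big(-1-\ln R_y(x,u)\big)\,du\,\mu(dx)\le\frac1q\int_0^q(-1-\ln r)\,dr=-\ln q.\tag{8}$$
Equality holds exactly when $C\times(0,1)=\{R_y\le q\}$ up to a null set. In particular, it holds for each level set $A_{y,t}$ of positive measure.

Let $U$ be an independent uniform variable, and put $\xi=-1-\ln R_Y(X,U)\ge-1$. Given $(Y,T)$, the input has law $\mu(\cdot|A_{Y,T})$. So equality in (8) and (5) give $\mathbb E\xi=I_F$.

Given $(Y,Z)$, the input has law $\mu(\cdot|C)$, where $C=\{x:g(x,Z)=Y\}$. Hence (8) gives
$$\mathbb E[\xi|Y,Z]\le-\ln\mu(C).$$
Both sides have the same finite expectation, $I_F=H(Y|Z)$. Thus $C$ attains equality in (8) almost surely.

If $p(y|x')\ge p(y|x)$, then $R_y(x',u)\le R_y(x,u)$ for all $u$. Therefore, for almost all $(x,x')$, the conditions $x\in C$ and $p(Y|x')\ge p(Y|x)$ imply $x'\in C$. For the coupled sample $W_i=g(X_i,Z)$, with $p_i=p(\cdot|X_i)$, this says that almost surely
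$$p_i(W_i)\le p_j(W_i)\ \Longrightarrow\ W_j=W_i.$$
The events $\{p_i(W_i)\le p_j(W_i)\}$ and $\{p_j(W_j)<p_i(W_j)\}$ both imply $W_i=W_j$, and so they are almost surely disjoint. Given $X^k$, their probabilities add up to $\int\min\{p_i,p_j\}\,d\lambda$. The coupling is therefore pairwise maximal for almost every $\mathbf x$, and Lemma 2 gives (b). ∎

## Appendix C: Proofs for Section IV

*Proof of Theorem 3.* The entropy of a law $\rho$ on $\mathcal Y$ equals $D(\rho_{\rm diag}\|\rho\otimes\rho)$, where $\rho_{\rm diag}$ is the law of $(Y,Y)$ for $Y\sim\rho$. Relative entropy is jointly weakly lower semicontinuous [18]. Hence entropy and $\hat H$ are lower semicontinuous.

The set of pairs consisting of $\mathbf x$ and a coupling of $P_{x_1},\dots,P_{x_k}$ is Borel, with nonempty compact sections. A Borel cost that is lower semicontinuous on each such section has a Borel choice of minimizers [19, Corollary 1]. So $h$ is Borel, and there is a coupled sample with $\mathbb E\hat H(W)=h_k$.

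**1) Monotonicity and the lower bound.** The empirical law of $k+1$ points is the average of the empirical laws obtained by omitting one point. Concavity of entropy gives $h_{k+1}\ge h_k$.

For a functional representation, the variables $W_i=g(X_i,Z)$ are i.i.d. given $Z$. Concavity again gives $h_k\le\mathbb E\hat H(W)\le H(Y|Z)$. Hence $h_k\le H^*$.

**2) Convergence and attainment.** Apply Lemma 1 to optimal coupled samples. By lower semicontinuity,
$$H(Y|\pi)=\mathbb EH(\pi^Y)\le\lim_k h_k.$$
Since $\pi$ is independent of $X$, the representation in (2) has conditional entropy at most $\lim_kh_k\le H^*$. It is therefore optimal, and the limit equals $H^*$.

**3) The error bound.** Take an optimal coupled sample, and let $V$ be the empirical law of $W$. Let $J$ be independent and uniform on $[k]$, and put $(X,Y)=(X_J,W_J)$. Given $V$, the output has law $V$, so $H(Y|V)=h_k$.

The variable $V$ takes at most $(k+1)^m$ values, and the $X_i$ are independent. Therefore
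$$I(X;V)\le\frac1k\sum_iI(X_i;V)\le\frac{H(V)}k\le2\delta^2.$$
By Pinsker's and Jensen's inequalities, the expected total variation distance between $P_{V|X}$ and $P_V$ is at most $\delta$. A maximal coupling for each value of $X$ gives a variable $V'$, independent of $X$, with $\Pr[V'\ne V]\le\delta$.

Put $B=\mathbb 1\{V'\ne V\}$. Using (2), and separating the cases $B=0$ and $B=1$, we obtain
$$H^*\le H(Y|V')\le H(B)+H(Y|V,B)+\delta\ln m\le H_{\mathrm b}(\delta)+h_k+\delta\ln m.\qquad∎$$

## Appendix D: Proofs for Section V

*Proof of Theorem 4.*

**1) The graph.** Fix an irrational $\alpha\in(0,1/2)$. Build a graph $G=(V,E)$ as follows, with $s,s'$ ranging over nonempty finite sequences of natural numbers.

- Start with a triangle $o_0,o_1,o_2$.
- For each $s$, add a vertex $u_s$ adjacent to $o_1$ and $o_2$.
- For each pair $s,s'$ with neither a prefix of the other, add a new triangle. Join its three vertices to $u_s$, $u_{s'}$ and $o_1$, respectively.
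- For each $n\ge1$, add a circle $\{n\}\times\mathbb R/\mathbb Z$, with edges from $(n,\theta)$ to $(n,\theta+\alpha)$. Partition this circle into arcs $J_s$, indexed by the sequences of length $n$, each of positive length less than $\alpha$. Join every point of $J_s$ to $u_s$.

A triangle from the third item can be properly 3-colored exactly when its three outside neighbors do not all have the same color. For a tree $\tau$, obtain $G_\tau$ by deleting the edges $u_so_1$ with $s\in\tau$.

**2) The channel.** As in the finite reduction of [1], let
$$\mathcal X=V\sqcup(E\times\mathbb Z_3),\qquad\mathcal Y=(V\sqcup E)\times\mathbb Z_3.$$
The *row* of an input $w\in V$ is $\{(w,0),(w,1),(w,2)\}$. The row of $(e,c)$, where $e=ww'$, is $\{(w,c),(w',c),(e,c)\}$. The output is uniform on the row of the input.

The set $\mathcal X$ consists of countably many points and countably many circles. Choose a probability measure $\mu_0$ that gives each of these points positive mass and is a positive multiple of Lebesgue measure on each circle. Let $\mu_\tau$ be $\mu_0$ conditioned to avoid the inputs $(u_so_1,c)$ with $s\in\tau$. The masses of these inputs are summable, so $\tau\mapsto\mu_\tau$ is continuous in total variation.

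**3) Colorings give representations.** Let $\phi:V\to\mathbb Z_3$ be Borel. Give each properly colored edge the color missing from its ends, and give every other edge color $0$. Label the output $(\omega,c)$ by $c-\phi(\omega)$. The row of a vertex, and each row of a properly colored edge, then contains every label once.

Let $Z$ be uniform on $\mathbb Z_3$. On these rows, output the point with label $Z$. On the remaining rows, let $Z$ select an output in a fixed order. This is a functional representation.

Let $\gamma$ be the input mass of the improperly colored edges. The label of $Y$ equals $Z$ with probability at least $1-\gamma$. By Fano's inequality, $I(X;Z|Y)\le H(Z|Y)$ tends to zero with $\gamma$. If $\gamma=0$, the representation is perfect.

**4) Approximate colorings.** Give $o_i$ color $i$ and every $u_s$ color $0$, and extend to the added triangles. Fix an arc $J$ of positive length. Color $(n,\theta)$ with $1$ or $2$ according to the parity of the least $j\ge0$ with $\theta+j\alpha\in J$. Such a $j$ exists because $\alpha$ is irrational.

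Only rotation edges starting in $J$ can be improperly colored. Shrinking $J$ proves $\Psi(X\to Y)=0$ under every $\mu_\tau$.

Given finitely many inputs, choose $J$ to avoid the starting points of their rotation edges. Each of the three label classes then meets each of their rows once. A uniformly chosen class gives a random partition satisfying (3). So every sampled matrix is reducible.

**5) A branch gives a perfect representation.** Fix an infinite branch of $\tau$. Give $o_i$ color $i$. Give $u_s$ color $1$ if $s$ is on the branch, and color $0$ otherwise. This extends to the added triangles.

On circle $n$, let $s$ be the member of the branch of length $n$. Color $J_s$ with $0$. Color the other points with $1$ or $2$ according to the parity of their hitting time of $J_s$. Since $J_s$ and $J_s+\alpha$ are disjoint, this is a proper Borel coloring of $G_\tau$. Step 3 applies with $\gamma=0$.

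**6) A perfect representation gives a branch.** Let $(Z,g)$ be perfect under $\mu_\tau$. Write $Q_y=P_{X|Y=y}$, and define the Borel set
$$C_z=\big\{y:\ g(x,z)=y\text{ for }Q_y\text{-almost every }x\big\}.$$
By the Markov property, $Q_Y$ is also the law of $X$ given $(Y,Z)$. Hence $g(X,Z)\in C_Z$ almost surely.

For each $z$, the definition of $C_z$ also gives
$$P_{XY}\{(x,y):y\in C_z,\ g(x,z)\ne y\}=0.$$
Every point of a row has conditional probability $1/3$. We can therefore fix $z$ such that $C_z$ meets $\mu_\tau$-almost every row exactly once.

Color $w$ with the $c$ for which $(w,c)\in C_z$. This colors all vertices outside the circles, and almost every vertex on each circle. The rows of the edges show that the coloring is proper on $G_\tau$, apart from a Lebesgue-null set of edges meeting the circles.

Rename the colors so that $o_i$ has color $i$. Then each $u_s$ has color $0$ or $1$. Color $1$ requires $s\in\tau$. By the added triangles, any two sequences of color $1$ are comparable.

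Suppose that every $u_s$ with $s$ of length $n$ had color $0$. Circle $n$ would then use only two colors almost everywhere. This gives a measurable function $f:\mathbb R/\mathbb Z\to\{-1,1\}$ with $f(\theta+\alpha)=-f(\theta)$ almost everywhere. Such a function is invariant under the ergodic rotation by $2\alpha$, so it is almost everywhere constant, a contradiction.

There is thus a sequence of color $1$ of every length, and these sequences form an infinite branch of $\tau$.

Finally, the preimage of the set of perfectly representable input laws under the Borel map $\tau\mapsto\mu_\tau$ is complete analytic. This proves the last assertion. ∎

## Appendix E: Proofs for Section VI

*Proof of Corollary 1.* Let $f$ be the noise density, so that $p(y|x)=f(y-x)$. The measures $\mu$ and Lebesgue have the same null sets. Singularity is therefore equivalent to $f=\mathbb 1_K/|K|$ almost everywhere for some $K$, and then we may take $A_y=y-K$.

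If a perfect representation exists, Theorem 1(e) gives a tiling by translates of $-K$. Reflecting it gives a tiling by $K$.

Conversely, suppose that the sets $t-K$, $t\in\mathcal T$, tile $\mathbb R^d$. Fix $\mathbf x$, and let $U_R$ be uniform on $B_R=[-R,R]^d$. Almost surely, each $x_i$ lies in exactly one set $t+U_R-K$. These sets induce a random partition $\Pi_R$ of $[k]$. Put
$$D_S=\{y:\{i:x_i\in y-K\}=S\},\qquad \rho_R(y)=\frac{\#(\mathcal T\cap(y+B_R))}{|B_R|}.$$
Then $v_S=|D_S|/|K|$ and $\Pr[S\in\Pi_R]=\int_{D_S}\rho_R(y)\,dy$.

Let $K_L=K\cap B_L$, with $L$ large enough that $|K_L|>0$. The sets $t-K_L$ with $t\in\mathcal T\cap(y+B_R)$ are essentially disjoint subsets of $y+B_{R+L}$. Hence $\rho_R\le(1+L/R)^d/|K_L|$ everywhere. Letting $R\to\infty$ and then $L\to\infty$ gives
$$\limsup_{R\to\infty}\Pr[S\in\Pi_R]\le v_S.$$
For each $i$, both $\Pr[S\in\Pi_R]$ and $v_S$ sum to one over $S\ni i$. So $\Pr[S\in\Pi_R]\to v_S$ for every $S$. The polytope defined by (3) is closed, so $M(\mathbf x)$ is reducible, and Theorem 1 applies. ∎

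*Proof of Corollary 2.* Order the sample so that $x_1\le\dots\le x_k$. By quasi-concavity, $v_S=0$ unless $S$ is an interval $\{i,\dots,j\}$. For each such interval, put flow $v_S$ on the arc from $i-1$ to $j$ in a graph on $\{0,\dots,k\}$.

The row sums say that total flow one crosses each gap between consecutive vertices. This is therefore a unit flow from $0$ to $k$ in an acyclic graph, and so it is a mixture of paths. Each path is a partition of $[k]$ into intervals. Thus (3) holds, and Theorem 2 applies. ∎

*Proof of Corollary 3.* Each function $x\mapsto\ln p(y|x)$ is strictly concave. The case $d=1$ follows from Corollary 2.

Let $d\ge2$, and suppose that $H^*=I_F$. By Theorems 2 and 1, the layered pair has a tiling representation $Z$. Its tiles are the open convex sets $A_{y,t}$, where $(y,t)$ ranges over the atoms of $P_{\tilde Y|Z}$.

Choose an open ball $B$ on which the input density is positive and whose closure lies in $\mathcal X$. An atom $(y,t)$ has conditional probability $\mu(A_{y,t})$, and $\tilde Y$ has density $\mu(A_{y,t})$. The expected number of tiles meeting $B$ is therefore
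$$\mathbb E\,\frac{\mathbb 1\{A_{Y,T}\cap B\ne\emptyset\}}{\mu(A_{Y,T})}\le\int\sup_{x\in B}p(y|x)\,\lambda(dy).$$
The right side is finite. Indeed, $B$ lies in the convex hull of finitely many points $x_j\in\mathcal X$, so $e^{\langle x,s(y)\rangle}\le\sum_je^{\langle x_j,s(y)\rangle}$ for $x\in B$, and $\kappa$ is bounded on $B$.

Almost surely, then, finitely many tiles meet $B$. They are open and partition $B$ up to a Lebesgue-null set. Their intersections with $B$ are therefore disjoint, and the relative closures of these intersections cover $B$.

Two of these closures share at most one point. If they shared two, strict concavity would put the midpoint in both tiles. After finitely many points are removed from $B$, the closures thus partition the remainder into finitely many nonempty relatively closed sets. The remainder is connected because $d\ge2$, so only one tile meets $B$.

It follows that almost all inputs in $B$ receive the same output, for almost every value of $Z$. By Fubini's theorem, $P_x=P_{x'}$ for almost all $x,x'\in B$. This contradicts the injectivity of $x\mapsto P_x$. Hence $H^*>I_F$. ∎
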